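# Network Size Does Not Replace Time: Minimax Regret Under Shared Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all nodes of a network share one spillover curve, every round of an adaptive experiment returns $n$ observations of the same few parameters. This suggests that a large network can make up for a short horizon. We determine how far it can. For $d$-regular networks on $n$ nodes and every horizon $T$, the minimax regret is, up to logarithmic factors,

$$\min\Big\{nT,\;\; n+d^2+n^{4/5}\big(d\min\{T,d\}\big)^{2/5}+\sqrt{dnT}\Big\}.$$

The same rate holds over all networks of maximum degree $d$ when $n\ge d^{7/3}$. The exponent $4/5$ comes from a cubic law for experimental design. On every regular network with $n\ge d^2$, about $J\le\sqrt d$ rounds can observe each possible number of treated neighbors $nJ^3/d^2$ times, and on expanders no design does better. Thompson sampling can exceed the optimal regret by a factor of nearly $d$.

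## 1 INTRODUCTION

Platforms and public programs often have many units and few opportunities to act. A marketplace with a million users may revise its coupons only a few dozen times. In such applications the main cost of learning is the number of rounds lost before a good allocation is found.

Gleich, Laber and Volfovsky (2025), henceforth GLV, make policy learning under interference scalable by letting nodes share parameters. In their basic model, a node's reward depends on its own treatment and on its **exposure level**, the number of its treated neighbors. With maximum degree $d$ there are only $d+1$ parameters. Their regret bounds depend on network size and horizon through the number of observations $nT$.

We ask whether $n$ and $T$ are in fact interchangeable. Without interference, the agent could divide the nodes among all conditions and test them in one round. Under interference it cannot choose exposures separately, because neighborhoods overlap. On a well-connected network, every allocation leaves most nodes within about $\sqrt d$ of a common level.

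The agent can still move a small fraction of the nodes much further. We find the optimal trade-off between how many nodes are moved and how far. A single randomized design attains it on every regular network.

Our contributions are the following. We prove that observations per level grow as the cube of the number of rounds (Theorem 1). We turn this into an algorithm (Theorem 2) and prove a matching lower bound for all policies (Theorem 3). The resulting minimax rate contains a term of order $n^{4/5}$, which dominates over a polynomial range of sizes and horizons. Finally, we show that Thompson sampling can lose order $d$ full rounds however large the network is (Theorem 4).

## 2 BACKGROUND

**Bandits with Interference.** Agarwal et al. (2024) allow arbitrary node-specific reward functions. Wang et al. (2026) prove near-optimal bounds for node-specific linear spillovers, and Gleich et al. (2026) treat unknown networks. The closest work is GLV, who state a Bayesian regret bound of $O(D\sqrt{nT}\log(nT))$ for $D$ parameters. Its constant depends on the norm of the design matrix. In the shared model that norm can be $\sqrt n$ or more, so the bound does not describe large networks at short horizons. Their lower bound uses an edgeless network with node features and lies outside this model.

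**Burn-in Costs.** Additive start-up costs appear in parallel linear bandits (Chan et al., 2021), where the actions within a round are chosen separately. Zhu et al. (2026) isolate such a cost for linear-Gaussian Thompson sampling. Our final phase uses the standard optimism argument for semi-bandits (Kveton et al., 2015). To our knowledge, the optimal start-up cost has not been determined when a network couples the observations within a round.

**Designs and Distinct Degrees.** Randomizing the treated fraction is classical (Hudgens and Halloran, 2008). Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax estimation of a given causal contrast. Our design borrows an idea from Jenssen et al. (2019), developed by Long and Ploscaru (2022), who perturb inclusion probabilities by random combinations of neighborhood vectors. They obtain many distinct degrees in graphs with diverse neighborhoods. We need every level to appear many times, with no diversity assumption, and we use an order-statistic argument to get this. Our converse for designs parallels the upper bound of Bukh and Sudakov (2007) on distinct degrees in random graphs.

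## 3 MODEL SETUP

In round $t$ the agent sees a simple undirected graph $\mathbf A_t$ on $n$ nodes with degrees at most $d$, where $2\le d<n$. It chooses any allocation $\mathbf Z_t\in\{0,1\}^n$. Node $i$ then has level $X_{t,i}=(\mathbf A_t\mathbf Z_t)_i$, and the agent observes all $n$ rewards.

### 3.1 Assumptions

We use the shared-parameter model of GLV.

**Assumption 1.** Rewards are $r_{t,i}=\mu Z_{t,i}+\gamma_{X_{t,i}}+\epsilon_{t,i}$. Here $\gamma_0=0$, $\boldsymbol\theta=(\mu,\gamma_1,\dots,\gamma_d)\in[-1,1]^{d+1}$, and the errors are independent $N(0,1)$.

**Assumption 2.** For each $k$, the number $n_k$ of nodes of degree at least $k$ is the same in every round.

Subject to Assumption 2, the network may change arbitrarily in response to the past. Our lower bounds use a single fixed network that is known in advance.

### 3.2 Regret

Let $F_t(\mathbf Z)$ be the total mean reward of allocation $\mathbf Z$ in round $t$, and define

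$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_{\mathbf Z}F_t(\mathbf Z)-F_t(\mathbf Z_t)\Big].$$

One round costs at most $4n$. The **minimax regret** of a class of networks is the maximum, over networks in the class, of $\inf_{\text{policy}}\sup_{\boldsymbol\theta}\mathrm{Reg}_T$. Throughout,

$$\tau=\min\{T,d\},\qquad \Psi=\min\big\{nT,\; n+d^2+n^{4/5}(d\tau)^{2/5}+\sqrt{dnT}\big\}.$$

The symbols $c$ and $C$, and all implied constants, denote positive absolute constants.

## 4 PARALLEL EXPLORATION UNDER NETWORK INTERFERENCE

### 4.1 The Spreading Design

The design has one parameter $J\in[1,\sqrt d]$. Let $h=1+2\log(160d)$, and let $\mathcal N_j$ be the set of neighbors of $j$. All draws are independent.

> **Algorithm 1: One round of Spread$(J)$**
>
> 1. Make each node a *target* with probability $J^2/d$.
> 2. Give each target $i$ a shift $\xi_i\sim\mathrm{Unif}[-1/J,1/J]$. Set $\xi_i=0$ for all other nodes.
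> 3. Give each node $j$ the score $U_j=E_j+\sum_{i\in\mathcal N_j}\xi_i$, where $E_j\sim\mathrm{Exp}(1)$.
> 4. Draw $\rho\sim\mathrm{Unif}[-h,h]$ and treat every node with $U_j\le\rho$.

On a regular network, each score receives about $J^2$ independent shifts of size $1/J$, so their total stays of order one. The neighbors of a target all receive its shift, which moves the target's level by about $d/J$. One round therefore scatters $nJ^2/d$ targets over a window of $d/J$ levels, giving $nJ^3/d^2$ observations per level. The threshold $\rho$ places the window at random.

**Theorem 1.**

*(a) Suppose Assumption 2 holds and let $\nu>0$. Repeat Spread$(J)$ until every level $k\ge1$ with $n_k\ge\nu$ has been observed at least $n_kJ^3/d^2$ times. The expected number of rounds is $O\big((J+d^2/\nu)\log^3d\big)$.*

*(b) Fix a $d$-regular network whose adjacency eigenvalues, other than the top one, have modulus at most $\lambda$. For any $J\le d/4$ allocations, some level in $\{1,\dots,d\}$ is observed at most $32\lambda^2nJ^3/d^3$ times.*

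For fixed $d\ge3$ and large $n$, almost all $d$-regular graphs have $\lambda\le2\sqrt d$ (Friedman, 2008). The cubic law is thus tight up to logarithms on typical networks. At $J=\sqrt d$ it meets the count $nJ/d$ that would be available without interference.

### 4.2 The Learning Algorithm

A **cell** $(z,k)$ consists of a treatment status and a level. Its mean is $f_{z,k}(\boldsymbol\theta)=\mu z+\gamma_k$. Put

$$L=\log(8dnT^2),\qquad J_0=(d\tau)^{2/5}n^{-1/5},\qquad J=\min\{\sqrt d,\max\{1,J_0\}\}.$$

Set $\nu=n$ if the networks are $d$-regular, and $\nu=d\sqrt{n/\tau}$ otherwise.

> **Algorithm 2: Spread, then optimize** (stop after $T$ rounds)
>
> 1. For $\lceil2J\rceil$ rounds, treat a maximal independent set.
> 2. Run Spread$(J)$ until the stopping rule of Theorem 1(a) is met.
> 3. In each later round:
>    - Let $\Theta_t$ be the set of $\boldsymbol\theta'\in[-1,1]^{d+1}$ such that, for every cell with $N_{z,k}\ge1$ observations, $f_{z,k}(\boldsymbol\theta')$ is within $\sqrt{2L/N_{z,k}}$ of the cell's sample mean.
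>    - Give each cell the index $\max_{\boldsymbol\theta'\in\Theta_t}f_{z,k}(\boldsymbol\theta')$.
>    - Play an allocation that maximizes the sum of the nodes' indices. If $\Theta_t$ is empty, play any allocation.

**Computational Complexity.** Phases 1 and 2 take $O(nd)$ time per round and ignore the rewards. Phase 3 solves one integer program over allocations per round, as the algorithm of GLV does.

### 4.3 Regret Analysis

Let $\Lambda=\log^3d+\sqrt{\log(nT)}$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 has $\mathrm{Reg}_T\le C\Lambda\Psi$ on $d$-regular networks. For arbitrary degrees at most $d$,*

$$\mathrm{Reg}_T\le C\Lambda\big(n+d\sqrt{n\tau}+n^{4/5}(d\tau)^{2/5}+\sqrt{dnT}\big).$$

The exponent comes from balancing two costs. Exploring for $J$ rounds costs $nJ$ and leaves an error of $d/\sqrt{nJ^3}$ at each level. The agent may then pay that error on the whole network in up to $\tau$ rounds. The two costs agree at $J=J_0$.

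No policy does substantially better.

**Theorem 3.** *If $2d$ divides $n$, then for every $T$ there is a fixed $d$-regular network on which every policy satisfies*

$$\sup_{\boldsymbol\theta}\mathrm{Reg}_T\ge c\,\Psi/(\log d)^{3/5}.$$

Theorem 1(b) alone does not imply this, because exploring might be nearly free. We construct an expander and a reward curve with many competing optimal allocations. Every allocation either loses order $n$ or reveals very little about all but two of the competitors.

When $n\ge d^{7/3}$ we have $d\sqrt{n\tau}\le n^{4/5}(d\tau)^{2/5}$. This gives our main conclusion.

**Corollary 1.** *Let $2d$ divide $n$. Up to logarithmic factors, $\Psi$ is the minimax regret of $d$-regular networks. If $n\ge d^{7/3}$, it is also the minimax regret of all networks with degrees at most $d$.*

The Thompson sampler of GLV optimizes one Gaussian posterior draw for the entire network. This can prevent it from exploring in parallel.

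**Theorem 4.** *On disjoint copies of $K_{d,d}$, that sampler has $\sup_{\boldsymbol\theta}\mathrm{Reg}_T\ge n\tau/6$. If instead $\boldsymbol\theta\sim N(\mathbf 0,\mathbf I)$, its Bayesian regret is at least $c\,n\tau/\log d$. Under the same prior, Algorithm 2 with rescaled rewards has Bayesian regret $O\big(\Lambda\Psi\sqrt{\log(dT)}\big)$.*

All proofs are in the Supplement.

**Comparison to previous approaches**

- **Linear Bandits.** Applied to the total reward with prior $N(\mathbf 0,\mathbf I)$, the bound of Zhu et al. (2026) is of order $nd^{3/2}+d\sqrt{nT}$, up to logarithms. Theorem 2 improves both terms.
- **Semi-Bandits.** Optimism alone gives order $n\tau+\sqrt{dnT}$, up to logarithms. That bound is trivial for $T\le d$.
- **Thompson Sampling.** For $T=d$ and $n\ge d^4$ we have $\Psi\asymp n$, while Theorem 4 gives regret of order $nd$.

## 5 EXAMPLES

Take $T=d$, so that there is one round per spillover parameter. Dividing regret by $n$ gives the number of rounds lost. Up to logarithms, the worst-case values on regular networks are as follows.

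| Network size | Minimax regret | Rounds lost, optimal policy | Rounds lost, Thompson sampling |
|---|---|---|---|
| $n\le d^{3/2}$ | $d^2$ | $d^2/n$ | $d$ |
| $d^{3/2}\le n\le d^4$ | $(nd)^{4/5}$ | $(d^4/n)^{1/5}$ | $d$ |
| $n\ge d^4$ | $n$ | $1$ | $d$ |

In the middle range, halving the number of lost rounds requires a network 32 times as large. For $n\ge d^{3/2}$, the rate reduces to $\sqrt{dnT}$, a function of the number of observations, only once $T$ reaches order $n/d+(nd)^{3/5}$.

## 6 CONCLUSION

We have determined the minimax regret of the shared-parameter model on regular networks at every horizon. Overlapping neighborhoods limit parallel exploration through a cubic law, and a design that runs in linear time attains that limit. Our bounds leave logarithmic gaps, and they need not match for irregular networks with $n<d^{7/3}$. We have not treated budgets or multiple treatment levels.

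---

# Supplementary Materials

## A MISSING PROOFS

### A.1 Proof of Theorem 1

**Lemma 1.** *Fix a network with degrees at most $d$ and a level $k\ge1$ with $n_k\ge1$. Put*

$$a=\frac{n_kJ^2}{8hd^2},\qquad b=hJ^2+\frac{n_kJ^3}{d^2}.$$

*In one round of Spread$(J)$, the number of nodes at level $k$ is at least a random variable $Y\ge0$ with $\mathbb EY\ge a$ and $\mathbb EY^2\le4ab$.*

*Proof.* Let $I$ be the set of nodes of degree at least $k$. Scores are almost surely distinct. For $i\in I$, let $Q_i$ be the $k$-th smallest score in $\mathcal N_i$, and call the neighbor with that score the *pivot* of $i$.

Call $i\in I$ *ready* if it is a target, $|Q_i|\le h-1$, and no neighbor has a score in $(Q_i,Q_i+1/d]$. Let $Y$ count the ready nodes with $\rho\in[Q_i,Q_i+1/d]$. Each of them has level exactly $k$. Given everything except $\rho$, a ready node is counted with probability $1/(2hd)$.

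**First moment.** Condition on $i$ being a target. Condition further on all shifts, and on the identities and scores of the $k$ lowest neighbors of $i$. The other neighbors' scores are then independent shifted exponentials conditioned to exceed $Q_i$. Each exceeds $Q_i+1/d$ with probability at least $e^{-1/d}$. So the gap condition holds with probability at least $e^{-1}$.

For the range condition, note that $\mathbb Ee^{\pm\xi_l}\le1+\mathbb E\xi_l^2\le1+1/d$ for $l\ne i$, while $|\xi_i|\le1$. Hence $\mathbb E\exp(\pm\sum_{l\in\mathcal N_j}\xi_l)\le e^2$ for every $j$, given that $i$ is a target. Apply Markov's inequality to this sum and the exponential tail to $E_j$, both at $\log(160d)$. A union bound shows that some $j\in\mathcal N_i$ has $|U_j|>h-1$ with probability at most $(2e^2+1)/160<0.1$.

A target in $I$ is therefore ready with probability at least $e^{-1}-0.1>1/4$. This gives $\mathbb EY\ge a$.

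**Second moment.** Let $P$ count the ordered pairs $(i,i')$ of targets in $I$, including $i=i'$, with $|Q_i-Q_{i'}|\le1/d$. Then $\mathbb EY^2\le\mathbb EP/(2hd)$. We split these pairs into two types.

*The pivot of $i'$ lies in $\mathcal N_i$.* Fix a target $i'$, and let $B_j$ count the targets in $\mathcal N_j\setminus\{i'\}$. There are at most $1+\max_{j\in\mathcal N_{i'}}B_j$ choices of $i$. Since $\mathbb Ee^{B_j}\le e^{2J^2}$, Jensen's inequality bounds the mean of this number by $1+\log d+2J^2\le hJ^2$. These pairs contribute at most $(n_kJ^2/d)\,hJ^2$ to $\mathbb EP$.

*The pivot of $i'$ lies outside $\mathcal N_i$.* Here $i\neq i'$. Condition on the target set and on all variables other than $\xi_i$. Increasing $\xi_i$ raises the scores in $\mathcal N_i$ at unit speed and leaves the others fixed. Thus $Q_i-Q_{i'}$ is a continuous, piecewise linear function of $\xi_i$. Its slope is $0$ when the pivot of $i'$ is in $\mathcal N_i$, and $1$ otherwise. The set on which the slope is $1$ and $|Q_i-Q_{i'}|\le1/d$ therefore has length at most $2/d$, and probability at most $J/d$. These pairs contribute at most $(n_kJ^2/d)^2J/d$.

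Adding the two contributions gives $\mathbb EP\le(n_kJ^2/d)\,b$, so $\mathbb EY^2\le4ab$. ∎

*Proof of Theorem 1(a).* Fix $k\ge1$ with $n_k\ge\nu$, and let $Y_t$ be the variable of Lemma 1 in round $t$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E\big[e^{-Y_t/(4b)}\mid\text{past},\mathbf A_t\big]\le1-\frac a{8b}.$$

Also $8b/a=64(h^2d^2/n_k+hJ)\le u_0$, where $u_0=64h^2(d^2/\nu+J)$. By Markov's inequality,

$$\mathbb P(Y_1+\dots+Y_u\le b)\le e^{1/4}e^{-u/u_0}.$$

Since $b\ge n_kJ^3/d^2$, a union bound over levels shows that the procedure lasts more than $u$ rounds with probability at most $2de^{-u/u_0}$. Its mean duration is therefore $O(u_0\log d)$. ∎

*Proof of Theorem 1(b).* An allocation with treated fraction $p$ satisfies

$$\sum_i(X_i-pd)^2=\|\mathbf A(\mathbf Z-p\mathbf 1)\|^2\le\lambda^2n/4.$$

Put $R=d/(8J)$. At most $J(2R+1)\le d/2$ levels lie within $R$ of one of the $J$ values of $pd$. At least $d/2$ levels remain, and together they receive at most $J\lambda^2n/(4R^2)=16\lambda^2nJ^3/d^2$ observations. ∎

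### A.2 Proof of Theorem 2

**Step 1: Exploration.** By Theorem 1(a), Phases 1 and 2 cost $O\big((nJ+nd^2/\nu)\log^3d\big)$.

**Step 2: Confidence widths.** We may generate the errors in advance as one independent sequence per cell. A union bound over $2(d+1)$ cells and $nT$ sample sizes shows that, with probability at least $1-1/T$, we have $\boldsymbol\theta\in\Theta_t$ in every round of Phase 3. The complementary event contributes at most $4n$, so assume this one holds.

Let $w_{z,k}$ be the length of the range of $f_{z,k}$ over $\Theta_t$. By optimism, the regret of a round is at most the sum over nodes of the widths of their cells. We always have $w_{z,k}\le\min\{4,\sqrt{8L/N_{z,k}}\}$.

Call level $k$ *common* if $k=0$ or $n_k\ge\nu$, and *rare* otherwise. On $d$-regular networks no level is rare, and we put $\nu'=0$. Otherwise put $\nu'=\nu$.

A maximal independent set has at least $n/(2d)$ nodes. Phase 1 thus observes cell $(1,0)$ at least $nJ/d\ge nJ^3/d^2$ times. After Phase 2, each common level $k\ge1$ has a cell with at least $n_kJ^3/(2d^2)$ observations. Since $f_{1,k}-f_{0,k}=f_{1,0}$ and $f_{0,0}=0$, both cells of every common level satisfy

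$$w_{z,k}\le\frac{\omega}{\sqrt{n_k}},\qquad\omega=7d\sqrt L\,J^{-3/2}.$$

**Step 3: Summing the widths.** Suppose first that $T\le d$. In any round, at most $\nu'$ nodes are at rare levels, because each of them has degree at least the smallest rare level. List the nodes by decreasing level. If the $r$-th node has level $k$, then $n_k\ge r$. The round therefore costs at most

$$4\nu'+\omega\sum_{r\le n}r^{-1/2}\le4\nu'+2\omega\sqrt n.$$

Suppose next that $T>d$, and fix a cell at level $k$. It receives at most $n_k$ observations per round. The rounds that begin with $N_{z,k}<n_k$ add at most $2n_k$ observations in total, at a cost of at most $2\omega\sqrt n+8\nu'$. Any later round begins with some count $N\ge n_k$ and adds $y\le N$ observations. It costs at most

$$y\sqrt{8L/N}\le3\sqrt{8L}\,\big(\sqrt{N+y}-\sqrt N\big).$$

These terms telescope. By Cauchy–Schwarz, their sum over all cells is $O(\sqrt{LdnT})$.

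In both cases,

$$\mathrm{Reg}_T\le C\Lambda\Big(nJ+\tau d\sqrt n\,J^{-3/2}+\frac{nd^2}\nu+\tau\nu'+\sqrt{dnT}\Big).$$

**Step 4: Tuning.** We have $nJ\le n+nJ_0$ and $nJ_0=n^{4/5}(d\tau)^{2/5}$. If $J_0\le\sqrt d$, then $J\ge J_0$ and the second term is at most $nJ_0$. If $J_0>\sqrt d$, then $n<d^{3/2}$ and the second term equals $\tau d^{1/4}\sqrt n\le\min\{d^2,d\sqrt{n\tau}\}$.

The third and fourth terms sum to $d^2$ on $d$-regular networks and to $2d\sqrt{n\tau}$ otherwise. Together with $\mathrm{Reg}_T\le4nT$, this proves both bounds. ∎

### A.3 The Hard Network

Write $n=2m$ and $m=dN$, and let $q=200\lceil\log d\rceil$. Consider a bipartite graph with two sides of size $m$. For a subset $S$ of one side, let $X_i$ be the number of neighbors in $S$ of node $i$ on the opposite side. Let $\ell(S)$ count the opposite nodes with $q\nmid X_i$.

**Lemma 2.** *There are absolute constants $d_0$ and $c_1\in(0,1/2]$ with the following property. If $d\ge d_0$ and $n\ge d^{3/2}$, then some $d$-regular bipartite graph satisfies (a) and (b).*

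*(a) For each $k\le d$, some allocation puts one whole side at level $k$ and the other at level $0$.*

*(b) Each subset $S$ of either side can be assigned a real center $x(S)$ and one of two types:*

- ***Costly:*** *$\ell(S)\ge c_1m$ and $\sum_i(X_i-x(S))^2\le3md$.*
- ***Rigid:*** *at most $2\ell(S)/d$ opposite nodes have $q\mid X_i$ and $X_i\ne x(S)$.*

*Proof.* The construction is a variant of a random lift (Amit and Linial, 2002). One side is $V=V_1\cup\dots\cup V_d$ with $|V_f|=N$, and the other side is $W$. Independently for each $f$, order $W$ uniformly at random and cut it into $N$ blocks of size $d$. Join the $j$-th block to the $j$-th node of $V_f$.

The graph is simple and $d$-regular. Treating $V_1\cup\dots\cup V_k$ proves (a). We show that (b) holds with probability tending to one as $d\to\infty$, uniformly over $n\ge d^{3/2}$.

**Step 1: Comparison with independent levels.** For $S\subseteq V$ put $p_f=|S\cap V_f|/N$. For $S\subseteq W$ put $p_f=|S|/m$ for all $f$. Let $X$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_d$.

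Each $f$ determines a uniformly random binary string of length $m$ with exactly $mp_f$ ones. For $S\subseteq V$, the string marks the neighbors of $S\cap V_f$, and the $X_i$ are the coordinatewise sums of the $d$ strings. For $S\subseteq W$, it marks the positions of $S$ in the $f$-th ordering, and the $X_i$ are the block sums.

Such a string is an independent Bernoulli$(p_f)$ string conditioned on its sum taking its most likely value. Hence $(X_i)$ is distributed as $m$ independent copies of $X$, conditioned on an event of probability at least $(m+1)^{-d}$. Because $d\le(2m)^{2/3}$, this conditioning multiplies probabilities by at most $e^{o(m)}$.

**Step 2: Concentration.** Hoeffding's inequality gives

$$\mathbb Ee^{(X-\mathbb EX)^2/d}\le1+\int_1^\infty2u^{-2}\,du=3.$$

So the probability that some $S$ has $\sum_i(X_i-\mathbb EX)^2>3md$ is at most $2^{m+1}(3e^{-3})^me^{o(m)}$, which tends to zero. We may therefore declare costly every $S$ with $\ell(S)\ge c_1m$, with center $\mathbb EX$.

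**Step 3: Sets far from pure.** Call $\emptyset$, $W$ and all unions of the $V_f$ *pure*. A pure set gives all opposite nodes the same level. The Hamming distance from $S$ to the nearest pure subset of its side is $s=N\sum_f\min\{p_f,1-p_f\}$. Let $c_0=60^{-8}$. We show that $s\ge c_0N$ implies $\ell(S)\ge c_1m$.

We have $|1-p+pe^{\mathrm i\phi}|\le\exp\{-p(1-p)(1-\cos\phi)\}$ and $\sum_fp_f(1-p_f)\ge s/(2N)$. Averaging over the 200th roots of unity gives

$$\mathbb P(q\text{ divides }X)\le\mathbb P(200\text{ divides }X)\le\frac1{200}+\frac{199}{200}e^{-\alpha s/N},\qquad\alpha=\frac{1-\cos(\pi/100)}2.$$

For $s\ge c_0N$, the right side is at most $1-\beta$ for an absolute constant $\beta\in(0,1)$. Put $c_1=\beta/2$. Choose a constant $\delta>0$ so that an $m$-element set has at most $e^{\beta m/16}$ subsets of size at most $\delta m$.

- Suppose $c_0N\le s\le\delta m$. Chernoff's bound gives $\mathbb P(\ell(S)<c_1m)\le e^{-\beta m/8+o(m)}$. There are at most $(2^d+2)e^{\beta m/16}$ such sets.
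- Suppose $s>\delta m$. Then $s/N>\delta d$, so $q$ divides $X$ with probability at most $1/100$ for large $d$. Hence $\mathbb P(\ell(S)\le m/2)\le2^m10^{-m}e^{o(m)}$. There are at most $2^{m+1}$ such sets.

Both union bounds tend to zero.

**Step 4: Expansion of small sets.** This is the usual first-moment calculation for expanders (see Hoory et al., 2006). Any $r$ prescribed edges at $V_f$ are all present with probability at most $d^r/[m(m-1)\cdots(m-r+1)]\le(e/N)^r$. By independence over $f$, the bound $(e/N)^r$ holds for any $r$ edges. Thus two given sets of sizes $s$ and $u$ on opposite sides span at least $r$ edges with probability at most $(e^2su/(rN))^r$.

Let $1\le s\le c_0N$ and $y=s/N$. We claim that every set $B$ of size $s$ within one side has two properties.

*(i) Fewer than $s$ nodes have $q$ or more neighbors in $B$.* Take $u=s$ and $r=qs$. The failure probability is at most

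$$2\big[(ed/y)^2(e^2y/q)^q\big]^s\le2(e^2d^2e^{-q})^s.$$

*(ii) $B$ has more than $3ds/4$ neighbors.* Take $u=\lfloor3ds/4\rfloor$ and $r=ds$. For $d\ge8$, the failure probability is at most

$$2(ed/y)^s\Big(\frac{4e}{3y}\Big)^{3ds/4}(e^2y)^{ds}\le2(30y^{1/8})^{ds}\le2\cdot2^{-ds}.$$

Both bounds sum over $s$ to $o(1)$. Exactly $ds$ edges leave $B$, so (ii) implies that at least $ds/2$ nodes have exactly one neighbor in $B$.

**Step 5: Sets close to pure.** Every remaining set is $S=S_0\triangle B$, where $S_0$ is pure with level $k_0$ and $|B|=s<c_0N$.

If $q\nmid k_0$, then $\ell(S)\ge m-ds\ge m/2$, and $S$ is costly.

If $q\mid k_0$, a node with exactly one neighbor in $B$ has level $k_0\pm1$, so $\ell(S)\ge ds/2$. A node at a different multiple of $q$ needs at least $q$ neighbors in $B$. By (i), there are at most $s\le2\ell(S)/d$ such nodes, and there are none if $s=0$. So $S$ is rigid with center $k_0$. ∎

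### A.4 Proof of Theorem 3

We use the standard change of measure (Lattimore and Szepesvári, 2020, Chapter 15). Suppose two parameters differ only in $\gamma_\kappa$, by $\Delta$. Stop the interaction by any rule based on the allocations chosen and rewards seen so far. Let $M_\kappa$ count the rewards observed at level $\kappa$. By the chain rule, the relative entropy between the two stopped laws is $\Delta^2\mathbb E_0M_\kappa/2$. Pinsker's inequality then gives, for every event $\mathcal E$ of the stopped interaction,

$$|\mathbb P_0(\mathcal E)-\mathbb P_1(\mathcal E)|\le\tfrac12\Delta\sqrt{\mathbb E_0M_\kappa}.\tag{1}$$

**Step 1: Three terms from complete bipartite graphs.** Take disjoint copies of $K_{d,d}$. All nodes can be placed at any common level. Let the null parameter be $\mathbf 0$, and let the alternative set $\gamma_\kappa=\Delta$ for one $\kappa\ge1$.

- Some $\kappa$ has expected count at most $n/d\le n/2$ in round one. With $\Delta=1$, the regret is at least $n/2$.
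- Each round shows at most $n/d$ distinct levels. Suppose $2n\le d^2$ and put $T_1=\min\{T,\lfloor d^2/(2n)\rfloor\}$. Under the null, some $\kappa$ is unseen for $T_1$ rounds with probability at least $1/2$. This event has the same probability under the alternative. With $\Delta=1$, the regret is at least $nT_1/2\ge\min\{nT,d^2\}/8$. If $2n>d^2$, the previous item already gives this bound.
- Over $T$ rounds, some $\kappa$ has $\mathbb E_0M_\kappa\le nT/d$, so $\mathbb P_0(M_\kappa\le3nT/4)\ge1/3$. Take $\Delta=\frac14\sqrt{d/(nT)}$. By (1), the event has probability at least $5/24$ under the alternative. The regret is at least $c\sqrt{dnT}$.

These bounds prove the theorem if $nT<d^2$. They also prove it if $n<d^{3/2}$ or $d<d_0$, since then $n^{4/5}(d\tau)^{2/5}\le C(d^2+n)$.

Assume from now on that none of these cases holds. It remains to prove a lower bound of $c\,n^{4/5}(d\tau)^{2/5}q^{-3/5}$. We then use whichever network gives the largest bound.

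**Step 2: The instance.** Use the graph of Lemma 2. The null parameter has $\mu=0$, with $\gamma_k=0$ if $q\mid k$ and $\gamma_k=-1$ otherwise. An allocation consists of one set on each side. Its regret under the null is the sum of the two values of $\ell$.

Call the $K=\lfloor d/q\rfloor$ positive multiples of $q$ up to $d$ *candidates*. After enlarging $d_0$ if necessary, $K\ge\max\{100,d/(2q)\}$. For this proof, define

$$T_0=\min\{T,\lfloor K/100\rfloor\},\qquad J=\Big(\frac{T_0^2d^2}{10^6qm}\Big)^{1/5},\qquad M=\frac{T_0^2}{J^2}=\frac{10^6qmJ^3}{d^2}.$$

Since $T_0\ge\tau/(400q)$, we have $mJ\ge c\,n^{4/5}(d\tau)^{2/5}q^{-3/5}$. It suffices to force regret $c\,mJ$. If $J<1$, Step 1 does so. Assume $J\ge1$.

We also have $J\le T_0$, which is equivalent to $d^2\le10^6qmT_0^3$. If $T_0=T$, this follows from $nT\ge d^2$. Otherwise it follows from $m\ge d$ and $T_0\ge d/(400q)$.

Fix a policy. We may assume that its regret under the null is at most $c_1mJ$. It then plays at most $J$ costly sets in expectation.

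**Step 3: A neglected candidate.** Put $R=d/(200J)$. Say that a costly set *covers* the candidates at distance less than $R$ from its center. A rigid set covers only its center. Under the null, the expected number of candidates covered in the first $T_0$ rounds is at most

$$2T_0+\frac{2R}qJ\le\frac K{50}+\frac d{100q}\le\frac K{25}.$$

For a candidate $\kappa$, stop after round $T_0$, or just before the rewards of the first round that covers $\kappa$, whichever comes first. Let $M_\kappa$ count the observations at level $\kappa$ up to this point.

By Lemma 2, a costly set places at most $3md/R^2$ nodes at candidates that it does not cover. A rigid set $S$ places at most $2\ell(S)/d$ nodes there. Hence

$$\sum_\kappa\mathbb E_0M_\kappa\le\frac{3mdJ}{R^2}+\frac{2c_1mJ}d\le\frac{120001\,mJ^3}d\le\frac{KM}3.$$

By Markov's inequality over the candidates, some $\kappa$ has both $\mathbb E_0M_\kappa\le M$ and probability at most $1/8$ of being covered by round $T_0$.

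**Step 4: Regret under the alternative.** Raise $\gamma_\kappa$ to $\Delta=1/(4\sqrt M)=J/(4T_0)\le1$. Let $\mathcal E$ be the event that $\kappa$ is not covered in the first $T_0$ rounds and $M_\kappa\le8M$. Then $\mathbb P_0(\mathcal E)\ge3/4$, and (1) gives $\mathbb P_1(\mathcal E)\ge1/2$.

Only level $\kappa$ has a positive mean. Also $M\le T_0^2$ and $T_0\le m/16$. So on $\mathcal E$, the mean rewards collected in the first $T_0$ rounds total at most $8M\Delta\le mT_0\Delta/2$. By Lemma 2(a), the optimum earns at least $m\Delta$ per round. Regret is nonnegative in every round, so

$$\mathrm{Reg}_T\ge\frac{mT_0\Delta}4=\frac{mJ}{16}.\qquad∎$$

### A.5 Proof of Theorem 4

On disjoint copies of $K_{d,d}$, the objective separates over the sides of the components. Treating $k$ nodes of a side contributes $\mu k+d\gamma_k$. For a nondegenerate Gaussian draw, the maximizing $k$ is almost surely unique. The sampler therefore puts all nodes at the same level in each round. Let $T_2=\min\{T,\lfloor d/2\rfloor\}\ge\tau/3$.

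**Worst-case regret.** Under $\boldsymbol\theta=\mathbf 0$, some $\kappa\ge1$ is unseen for $T_2$ rounds with probability at least $1/2$. Setting $\gamma_\kappa=1$ leaves this probability unchanged and gives regret at least $nT_2/2$.

**Bayesian regret.** List $\gamma_1,\dots,\gamma_d$ in the order in which their levels are first played, with unplayed levels last in index order. A level is chosen before anything about its value is observed. The listed values $g_1,\dots,g_d$ are therefore independent standard normals, independent of $\mu$.

Choose $u\in[0,\sqrt{2\log d}]$ with $\mathbb P(g_1>u)=1/d$, and put $\eta=1/(1+u)$. The normal hazard rate at $x\ge0$ is at most $1+x$, so $\mathbb P(g_1>u+\eta)\ge e^{-2}/d$. Consider three independent events:

- the first $\lfloor d/2\rfloor$ values are at most $u$;
- some later value exceeds $u+\eta$;
- $|\mu|\le\eta/4$.

They occur together with probability at least $c\eta$. When they do, each of the first $T_2$ rounds loses at least $n\eta/2$. The Bayesian regret is thus at least $c\,nT_2\eta^2\ge c'n\tau/\log d$.

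**Algorithm 2 under the Gaussian prior.** Divide the rewards by $B=\sqrt{2\log(2dT)}\ge1$. The proof of Theorem 2 also applies to noise of smaller variance. So whenever $\|\boldsymbol\theta\|_\infty\le B$, the regret is at most $CB\Lambda\Psi$. The remaining parameters contribute at most

$$4nT\,\mathbb E\big[\|\boldsymbol\theta\|_\infty\mathbf 1\{\|\boldsymbol\theta\|_\infty>B\}\big]\le4nT(d+1)e^{-B^2/2}\le4n\le4\Psi.\qquad∎$$
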